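\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{^{\mathrm{T}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dv}{div}

\title{Optimal Rates for Normal-bundle Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

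\begin{document}
\maketitle

\begin{abstract}
A density ridge splits a probability measure into a measure on the ridge and conditional measures on its fibers. The normal-bundle bootstrap (NBB) of Zhang and Ghanem samples from these conditional measures, and comes with a consistency statement but no rate. Here we determine how fast they can be learned. For $C^4$ densities on $\R^n$, NBB recovers the conditional measures on the true fibers at the Wasserstein rate $(\log N/N)^{1/(n+7)}$, uniformly on compact parts of the basin of attraction and without splitting the $N$ data points. In codimension at least two, no estimator has a better worst-case exponent. In codimension one, a refined NBB attains $(\log N/N)^{2/(n+7)}$. This is the minimax rate around every such density, and it is faster than the known rate for the ridge itself. We also prove consistency for $C^3$ densities without assuming that the conditional measures vary slowly.
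\end{abstract}

\section{Introduction}

Data that concentrate near a low-dimensional set vary in two ways, along the set and across it. A density ridge separates the two. The subspace-constrained gradient flow carries each point to the ridge, and the points with a common destination form a fiber. The conditional measure on a fiber describes the noise at that place on the ridge. Normal-bundle bootstrap (NBB) \cite{ZG} imitates this measure: it projects the data to an estimated ridge, and attaches to one ridge point the projection vectors of its $k$ nearest neighbors.

The main theorem of \cite{ZG} states that the constructed points are asymptotically distributed as the conditional measure on the estimated fiber, provided that the conditional measures vary slowly. It gives no rate. Its proof also treats the estimated projection as fixed, although it is computed from the points being resampled.

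The goal of this paper is to replace that theorem by optimal error bounds, with the conditional measures on the \emph{true} fibers as the target. Let the ridge have dimension $d$ and codimension $c=n-d$, and let $N$ be the sample size.
\begin{enumerate}
\item For $C^3$ densities and fixed $k$, the constructed points become independent draws from the true conditional measure (Theorem~\ref{thm:consistency}). Slow variation is not assumed.
\item For $C^4$ densities, their empirical measure has uniform Wasserstein error of order $(\log N/N)^{1/(n+7)}$ (Theorem~\ref{thm:rate}). For every $d\ge1$ and $c\ge2$, no estimator improves this exponent in general (Theorem~\ref{thm:lower2}).
\item For $c=1$, a refined NBB has error of order $(\log N/N)^{2/(n+7)}$ (Theorem~\ref{thm:one}). This is optimal up to a constant around every density (Theorem~\ref{thm:lower1}).
\end{enumerate}
All steps use the same sample. In the last two results, the measure is localized by a smooth cutoff to a compact part of the basin of attraction.

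The rates come from the geometry of the flow. The position of the ridge depends on the Hessian at a point. The fiber through a point depends on an integral of the Hessian along a trajectory, which is less noisy. The conditional measure also depends on how neighboring fibers spread, and this costs one derivative. In codimension one an integration by parts recovers that derivative. In higher codimension it cannot be recovered, because the flow can squeeze half of a fiber through a thin curved channel where the density is hard to learn.

\subsection{Related literature}

Subspace-constrained mean shift is due to \cite{OE}. The Hausdorff rate $(\log N/N)^{2/(n+8)}$ for kernel ridge estimates was obtained in \cite{GPVW}, and limit theory in \cite{CGW}. Qiao \cite{Qiao} identified the attracting, or stable, ridge as the target of the algorithm, gave its rate of estimation, and showed that the limit map of the flow is $C^1$ for $C^4$ densities. We use the negativity condition of that paper. Differentiability of limit maps goes back to \cite{Falconer}. Density estimation near an unknown manifold is studied in \cite{BRR}. These works do not estimate conditional measures on fibers, and we know of no earlier upper or lower rate for that problem.

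Koltchinskii, Sakhanenko, and Cai \cite{KSC} showed that integration along a curve reduces the variance of a kernel estimate. Qiao and Polonik \cite{QP} used this for Hessian eigenvector fields in the plane, where they found that integral curves are estimated faster than the ridge. This is the closest earlier result, and Proposition~\ref{prop:fibers} rests on the same idea. For gradient lines see \cite{AQ}.

When the conditioning variable is observed, Wasserstein rates for nearest-neighbor estimates of conditional measures are given in \cite{BCJ,DMP}, and minimax rates on manifolds in \cite{TY}. The joint law of the neighbors' responses is studied in \cite{BCK}. In our problem the conditioning variable is an unknown function of the density, and our lower bounds come from that fact. We avoid sample splitting by a stability argument, as is done in another setting in \cite{CSA}.

\section{Mathematics: fibers of a ridge and their perturbation}

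Let $\mu$ be a probability measure on $\R^n$ with density $p$, and let $n=d+c$ with $d,c\ge1$. Suppose $f=\log p$ is $C^3$ on an open set. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H=\nabla^2f$, and let $\Omega$ be the part of that set where $\lambda_c<\lambda_{c+1}$. On $\Omega$, the orthogonal projection $L=\mathsf L(H)$ onto the bottom $c$ eigenvectors is a smooth function of $H$. Put $U=I-L$ and $v=L\nabla f$, and let $x_t=\phi^t(x)$ be the flow of $v$.

\begin{definition}\label{def:ridge}
The \emph{ridge} $\cR$ is the set of $r\in\Omega$ with $v(r)=0$ and $w\T Dv(r)w<0$ for all nonzero $w\in\ran L(r)$. Its \emph{basin} $\cB$ is the set of $x\in\Omega$ whose trajectory converges to a point $\pi(x)\in\cR$. The \emph{fiber} over $r$ is $\cF_r=\pi^{-1}(r)$.
\end{definition}

The negativity condition follows from the conditions of \cite{GPVW} assumed in \cite{ZG}, applied to $f$. These are $\lambda_c<-\beta$, $\lambda_{c+1}-\lambda_c>\beta$, and $|U\nabla f|\max|\partial_kH_{ij}|<\beta^2/(2n^{3/2})$. For a unit vector $w\in\ran L$ they give $\|DL[w]\|\le n^{3/2}\max|\partial_kH_{ij}|/\beta$. At a zero of $v$ we thus have $w\T Dv\,w=w\T Hw+w\T DL[w]U\nabla f<-\beta/2$.

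\subsection{Differential geometry}

Differentiating $v=Lv$ gives
\begin{equation}\label{eq:UDv}
U\,Dv[w]=DL[w]\,v .
\end{equation}
So for $r\in\cR$, the matrix $Dv(r)$ maps $\R^n$ onto $\ran L(r)$ and is invertible on that space. Near $r$, the equation $v=0$ is equivalent to $L(r)v=0$. Hence $\cR$ is a $C^1$ manifold of dimension $d$, and $T_r\cR=\ker Dv(r)$ is complementary to $\ran L(r)$. The two spaces need not be orthogonal.

When $c=1$, let $e$ be a unit eigenvector for $\lambda_1$, and let $R=\mathsf R(H)$ be the pseudoinverse of $\lambda_1I-H$. It is negative definite on $e^\perp$. Changing $H$ to $H+Z$ changes $e$ to $e+RZe+O(|Z|^2)$. By the symmetry of third derivatives,
\begin{equation}\label{eq:div}
\dv e=\sum_{i,j,k}R_{ki}\,(\partial_kH_{ij})\,e_j=\tr(R\,DH[e]).
\end{equation}

\subsection{Dynamical system}

A tilde, hat, or subscript on $f$ is inherited by the objects that it defines.

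\begin{proposition}[projection]\label{prop:projection}
Let $f_0$ be $C^3$ and let $S\subset\cB_0$ be compact. There are a bounded open set $O$ with $\overline O\subset\Omega_0$ and constants $\varepsilon_0,\gamma,C>0$ with the following properties. Write $\|\cdot\|_j$ for the $C^j(\overline O)$ norm and $\cN=\{f:\|f-f_0\|_3\le\varepsilon_0\}$. Let $f,\tilde f\in\cN$ and $x,x'\in S$.
\begin{enumerate}
\item[(a)] We have $x\in\cB$, the trajectory stays in a fixed compact subset of $O$, and $|x_t-\pi(x)|\le C|v(x_t)|\le C^2e^{-\gamma t}$. Its length inside any ball of radius $a$ is at most $Ca$.
\item[(b)] $|\phi^t(x)-\tilde\phi^t(x')|\le C(|x-x'|+\|f-\tilde f\|_2)$ for $0\le t\le\infty$.
\item[(c)] The map $\pi:\cB\to\cR$ is a $C^1$ submersion, and $D\pi(r)$ is the projection onto $T_r\cR$ along $\ran L(r)$. Moreover, $D\pi(x)$ is jointly continuous in $(x,f)\in S\times\cN$.
\item[(d)] If $f$ is $C^4$, then $D\pi$ is Lipschitz on $S$, uniformly for bounded $\|f\|_4$.
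\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $x^0\in S$. There is a ball about $\pi_0(x^0)$, of radius $a_0$, such that
\[
w\T Dv(y)w\le-\gamma|w|^2\qquad(w\in\ran L(y'))
\]
for all $y,y'$ in the ball and all $f$ that are $C^3$-close to $f_0$. In this ball $\frac{d}{dt}|v|\le-\gamma|v|$. A trajectory that reaches the concentric ball of radius $a_0/2$ with $|v|<\gamma a_0/4$ therefore has remaining length at most $|v|/\gamma$, and converges exponentially to a point of $\cR$. For all $(x,f)$ near $(x^0,f_0)$ this happens at a common time $t_0$. If $x^0\in\cR_0$ we take $t_0=0$. Otherwise $|v|$ is bounded below up to time $t_0$.

Per unit length, $f$ increases at rate $|v|$ before $t_0$, and $|v|$ decreases at rate at least $\gamma$ afterwards. Both functions are Lipschitz, which gives the length bound. A finite cover of $S$ proves (a). The argument also shows that basins are open. We may thus enlarge $S$ to a compact neighborhood, so that bounds on derivatives give Lipschitz bounds on the original set.

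(b) Let $r=\pi(x)$, and consider a solution of $\dot w=Dv(x_t)w+F_t$. Put $w^L=L(r)w$ and $w^U=U(r)w$. By \eqref{eq:UDv} and (a), $|U(r)Dv(x_t)|\le Ce^{-\gamma t}$. For almost every $t\ge t_0$,
\begin{equation}\label{eq:split}
\tfrac{d}{dt}|w^L|\le-\gamma|w^L|+C|w^U|+|F_t|,\qquad
|\dot w^U|\le Ce^{-\gamma t}|w|+|U(r)F_t| .
\end{equation}
Suppose that $|F_t|\le m$ and $|U(x_t)F_t|\le me^{-\gamma t/2}$. The first inequality gives $|w_t|\le C(|w_0|+m+\sup_{s\le t}|w_s^U|)$. Gronwall's inequality, applied to the second, then gives
\begin{equation}\label{eq:bounded}
\sup_t|w_t|\le C(|w_0|+m).
\end{equation}
With $F=0$ this bounds $D\phi^t$. Along the segment $f+\theta(\tilde f-f)$, the derivative $\partial_\theta x_t$ solves the equation with $F=\partial_\theta v$. Since $U\partial_\theta v=(\partial_\theta L)v$, we can take $m=C\|f-\tilde f\|_2$.

(c) Let $F=0$. By \eqref{eq:split}, $w^U$ converges uniformly to a limit $w^U_\infty$. On compact subsets of $S\times\cN$ we have $Dv(x_t)\to Dv(r)$ uniformly, so $\dot w^L=Dv(r)(w^L+w^U_\infty)+o(1)$. This linear equation is exponentially stable on $\ran L(r)$, and so $w^L$ converges uniformly too. Thus $D\phi^t$ converges uniformly on these compact sets, and its limit $D\pi$ is jointly continuous. At a ridge point, $D\pi(r)=\lim_te^{tDv(r)}$ is the stated projection. Finally, $D\pi(x)=D\pi(x_t)D\phi^t(x)$ has rank $d$, as we see by taking $t$ large.

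(d) Let $w,w'$ be solutions with $F=0$ and unit initial values. Then $\dot w$ solves the same equation with forcing $D^2v[v,w]=O(e^{-\gamma t})$, and $|U(r)\dot w|\le Ce^{-\gamma t}$. The first inequality in \eqref{eq:split} gives $|\dot w|\le Ce^{-\gamma t/2}$. The second derivative of $\phi^t$ solves the equation with $F=D^2v[w,w']$. Differentiating $v=Lv$ twice,
\[
UF=D^2L[w,w']v+DL[w]\dot w'+DL[w']\dot w=O(e^{-\gamma t/2}).
\]
So \eqref{eq:bounded} bounds $D^2\phi^t$ uniformly in $t$.
\end{proof}

A \emph{cutoff} is a smooth function $\chi:\R^n\to[0,1]$ with compact support in $\cB_0$. Given $\chi$, we take $S\subset\cB_0$ to be a compact neighborhood of the closure of the union of all $f_0$-trajectories from $\supp\chi$. We decrease $\varepsilon_0<1$ so that, for all $f\in\cN$, trajectories starting near $\supp\chi$ stay in $S$ at a fixed distance from $\partial S$.

The next result compares fibers and ignores the position of the ridge along them. Its proof uses the variation of constants formula of Alekseev \cite{Alekseev}.

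\begin{proposition}[linearization]\label{prop:linear}
Let $f$ and $\tilde f=f+\delta$ lie in $\cN$, with $\|f\|_4$ bounded. Put $B(x)[g,Z]=D\pi(Lg+\mathsf L'(H)[Z]\nabla f)$, with coefficients evaluated at $x$. Uniformly for $x\in\supp\chi$, we have $|B(x_t)|\le C|v(x_t)|$ and
\[
\pi(\tilde\pi(x))-\pi(x)=\int_0^\infty B(x_t)[\nabla\delta(x_t),\nabla^2\delta(x_t)]\,dt
+O\Big(\|\delta\|_2\|\delta\|_3+\|\delta\|_2^2\log\frac{2}{\|\delta\|_2}\Big).
\]
\end{proposition}

\begin{proof}
Differentiating $\mathsf L^2=\mathsf L$ shows that $\mathsf L'(H)[Z]$ maps $\ker L$ into $\ran L$. On $\cR$ we have $L\nabla f=0$ and $D\pi\,L=0$, so $B=0$ there. As $B$ is Lipschitz, the first claim follows from Proposition~\ref{prop:projection}(a).

Since $D\pi\,v=0$, Taylor's formula for $\mathsf L$ gives
\[
\pi(\tilde x_T)-\pi(x)=\int_0^TD\pi\,(\tilde v-v)(\tilde x_t)\,dt
=\int_0^TB[\nabla\delta,\nabla^2\delta](\tilde x_t)\,dt+O(T\|\delta\|_2^2).
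\]
We have $|\tilde x_t-x_t|\le C\|\delta\|_2$. Replacing $B(\tilde x_t)$ by $B(x_t)$ costs $O(T\|\delta\|_2^2)$. Moving the argument of $\delta$ to $x_t$ then costs $O(\|\delta\|_2\|\delta\|_3)$, because $|B(x_t)|$ is integrable. With $T=2\gamma^{-1}\log(2/\|\delta\|_2)$, both tails are $O(\|\delta\|_2^2)$.
\end{proof}

\subsection{Measure and density}

Let $\nu=\chi\mu$, where $\chi$ is a cutoff, or $\chi\equiv1$ and $\mu(\cB)=1$. Let $J\pi$ be the product of the $d$ nonzero singular values of $D\pi$, and let $\cH^j$ denote Hausdorff measure. By the coarea formula,
\begin{equation}\label{eq:coarea}
\nu=\int_\cR\nu_r\,\cH^d(dr),\qquad \nu_r=\frac{\chi p}{J\pi}\,\cH^c|_{\cF_r}.
\end{equation}
The \emph{conditional measure} is $\mu_r=\nu_r/\nu_r(\R^n)$. For $\chi\equiv1$, it is the law of $X\sim\mu$ given $\pi(X)=r$.

The description of the conditional measure in \cite{ZG}, as a normalized restriction of $p$, omits the factor $J\pi$. This factor matters. For $p\propto\exp(-(|x|-1)^2)$ in the plane, the fibers are rays and the conditional density is proportional to $|x|p(x)$.

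We write $W_1$ for the 1-Wasserstein distance on $\R^n$.

\begin{proposition}[regularity]\label{prop:regular}
Let $\chi$ be a cutoff and let $A\subset\{\chi>0\}$ be compact. For small $\varepsilon_0$, the following hold uniformly over $f=\log p$ and $\tilde f$ in $\cN$, with $\|f\|_4$ bounded.
\begin{enumerate}
\item[(a)] The image of $\nu$ under $\tilde\pi$ is at most $C\cH^d|_{\tilde\cR}$.
\item[(b)] Let $x\in\supp\chi$ and let $a$ be small. The set $\{x'\in\supp\chi:|\tilde\pi(x')-\tilde\pi(x)|\le a\}$ lies within $Ca$ of the $\tilde\pi$-fiber through $x$, and is covered by $Ca^{-c}$ cubes of side $a$.
\item[(c)] For $r\in\pi(A)$ and $r'\in\cR$ near $r$, we have $\nu_{r'}(\R^n)\ge1/C$ and $W_1(\mu_r,\mu_{r'})\le C|r-r'|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Cover $\supp\chi$ by finitely many charts $x\mapsto(P\pi_0(x),P'x)\in\R^d\times\R^c$, where $P,P'$ are linear and $P$ is a local chart of $\cR_0$. By Proposition~\ref{prop:projection}(c), they remain uniformly bi-Lipschitz when $\pi_0$ is replaced by $\tilde\pi$. Fibers are coordinate slices, which gives (a) and (b). For $\pi$, the charts have Lipschitz Jacobians by Proposition~\ref{prop:projection}(d). A partition of unity then gives $|\nu_r(\psi)-\nu_{r'}(\psi)|\le C|r-r'|$ for all 1-Lipschitz $\psi$ bounded by one. Also, $\chi p$ is bounded below near $A$. This proves (c).
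\end{proof}

When $c=1$, a fiber is an integral curve $\sigma(t)$ of $e$, parametrized by length. By Liouville's formula and \eqref{eq:div}, the density of $\mu_r$ in $t$ is proportional to
\begin{equation}\label{eq:density}
(\chi p)(\sigma(t))\,\exp\Lambda(t),\qquad \Lambda(t)=\int_0^t\tr(R\,\partial_tH)\,dt',
\end{equation}
where $R$ and $H$ are evaluated along $\sigma$.

\section{Algorithm}

Let $x_1,\dots,x_N$ be an independent sample from $\mu$. Let $\hat p=N^{-1}\sum_lK_h(\cdot-x_l)$ be the Gaussian kernel estimate, and let $\hat f=\log\hat p$. As in the theorem of \cite{ZG}, $\hat\pi$ is the limit map of the estimated flow. We extend it by the identity outside $\hat\cB$. Algorithm~\ref{alg:nbb} constructs new data for an anchor $x$, which may be a data point.

\begin{algorithm}[h]
\caption{NBB at an anchor $x$}\label{alg:nbb}
\begin{algorithmic}[1]
\State $\hat r\gets\hat\pi(x)$, and $\hat r_l\gets\hat\pi(x_l)$ for $l\le N$ \Comment{projection}
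\State declare each $l$ a \emph{donor}, independently, with probability $\chi(x_l)$ \Comment{localization}
\State select the $k$ donors with smallest $|M(\hat r_l-\hat r)|$, including ties \Comment{neighbors}
\State construct a point $\tilde x_l$ from each selected $x_l$ \Comment{new data}
\State \textbf{return} the empirical measure $\hat\mu_x$ of the constructed points
\end{algorithmic}
\end{algorithm}

We consider two versions.
\begin{itemize}
\item \emph{Plain NBB} takes $M=I$ and $\tilde x_l=\hat r+(x_l-\hat r_l)$.
\item \emph{Refined NBB}, for $c=1$, takes $M=\hat U(\hat r)+h^{1/2}\hat L(\hat r)$, and lets $\tilde x_l$ be a point of $\hat\pi^{-1}(\hat r)$ closest to $x_l$. If a step is undefined, the output is arbitrary.
\end{itemize}
Plain NBB with $\chi\equiv1$ is the version that appears in the consistency proof of \cite{ZG}. That paper also has a version with smooth frames. Its output lies in an affine $c$-plane, so it cannot be consistent for a measure spread over a curved fiber.

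The rates are proved in the following model.

\begin{assumption}\label{ass:model}
The function $f_0=\log p_0$ is $C^4$ on $\Omega_0$, $\chi$ is a cutoff, and $A\subset\{\chi>0\}$ is compact with nonempty interior. For a fixed $0<\varepsilon\le\varepsilon_0/2$, the density $p$ belongs to the set $\cP$ of probability densities $p_0e^\zeta$ with $\|\zeta\|_{C^4(\R^n)}\le\varepsilon$.
\end{assumption}

The loss and the tuning parameters are
\begin{equation}\label{eq:tuning}
\cL(\hat\mu,p)=\sup_{x\in A}W_1(\hat\mu_x,\mu_{\pi(x)}),\qquad
h\asymp\Big(\frac{\log N}{N}\Big)^{1/(n+7)},\qquad k\asymp Nh^d .
\end{equation}
``With high probability'' means with probability at least $1-N^{-a}$ for large $N$, where $a$ is any fixed number. Constants may depend on $a$ and on the model, but are uniform over $p\in\cP$ and $x\in A$.

\subsection{Properties of the estimated dynamical system}

We use a standard consequence of Bernstein's inequality and a grid of polynomial size. If $m\le N$ and $mh^n\ge\log N$, then with high probability
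\begin{equation}\label{eq:kde}
\Big\|\sum_{l\le m}\big(K_h(\cdot-x_l)-\mathbb EK_h(\cdot-x_l)\big)\Big\|_j\le C\sqrt{m\,h^{-n-2j}\log N},\qquad j\le3 .
\end{equation}
In the rest of this subsection, Assumption~\ref{ass:model} and \eqref{eq:tuning} are in force, and $\delta=\hat f-f$.

\begin{proposition}[fibers]\label{prop:fibers}
With high probability,
\begin{gather}
\|\delta\|_1\le Ch^2,\qquad\|\delta\|_2\le Ch^{3/2},\qquad\|\delta\|_3\le Ch^{1/2},\label{eq:norms}\\
|\pi(\hat\pi(x))-\pi(x)|\le Ch^2\qquad(x\in\supp\chi).\label{eq:fiber}
\end{gather}
If $c=1$, then also
\begin{equation}\label{eq:arc}
\Big|\int_\sigma\nabla^2\delta\,ds\Big|\le Ch^2
\end{equation}
for all integral curves $\sigma$ of $e$ that have bounded length and lie in a fixed compact subset of $O$.
\end{proposition}

\begin{proof}
The bias of $\hat p$ is $O(h^2)$ in $\|\cdot\|_2$ and $O(h)$ in $\|\cdot\|_3$. Mass at a fixed distance from $O$ contributes exponentially little. By \eqref{eq:kde}, $\xi=\hat p-\mathbb E\hat p$ satisfies $\|\xi\|_j\le Ch^{7/2-j}$. This gives \eqref{eq:norms}, and also $\nabla^2\delta=\nabla^2\xi/p+O(h^2)$.

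Fix a curve $\sigma$ in $O$ whose length in every ball of radius $a$ is at most $Ca$, and a bounded deterministic weight $w$. The variable $\int_\sigma w\,\nabla^2K_h(\cdot-x_l)\,ds$ is bounded by $Ch^{-n-1}$ and has absolute mean at most $Ch^{-2}$. Its variance is thus at most $Ch^{-n-3}$. By Bernstein's inequality, with high probability
\[
\Big|\int_\sigma w\,\nabla^2\xi\,ds\Big|\le C\sqrt{\frac{\log N}{Nh^{n+3}}}+\frac{C\log N}{Nh^{n+1}}\le Ch^2 .
\]
Apply this to a true trajectory with weight $B/(p|v|)$. The remainder in Proposition~\ref{prop:linear} is $O(h^2)$, so \eqref{eq:fiber} holds at each fixed $x$. Its left side is Lipschitz in $x$, and a grid of mesh $h^2$ makes the bound uniform. For \eqref{eq:arc}, cut the curve into a bounded number of short arcs, and use such a grid for their starting points and lengths.
\end{proof}

Next we describe the neighborhoods that the algorithm selects. For $x\in A$, put $r=\pi(x)$ and $\hat r=\hat\pi(x)$, so that $|\hat r-r|\le Ch^{3/2}$. For $\rho\asymp h$, define
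\[
E=\{w:|M(w-\hat r)|\le\rho\},\qquad\cT=\supp\chi\cap\hat\pi^{-1}(E).
\]
Let $\tilde f$ be any function such that $\tilde f-f$ obeys \eqref{eq:norms}. By the implicit function theorem, within distance $h^{1/3}$ of $r$ the ridge $\tilde\cR$ is a graph $z\mapsto r+z+b(z)$ over $T_r\cR$, with $b(0)=O(h^{3/2})$ and $Db=o(1)$. The set $E$ has diameter $O(h^{1/2})$. Also, $M$ is either $I$ or $U(r)+o(1)$, so it is uniformly injective on $T_r\cR$. Hence $\tilde\cR\cap E$ lies within $C\rho$ of $r$, and Proposition~\ref{prop:regular} gives $\nu(\cT)\asymp\rho^d$.

Where $|z|\asymp h$, the function $|M(r+z+b(z)-\hat r)|$ has radial derivative $|Mz|/|z|+o(1)\ge1/C$. Polar coordinates and Proposition~\ref{prop:regular}(a) give the shell bound
\begin{equation}\label{eq:shell}
\nu\big\{x':\big|\,|M(\tilde\pi(x')-\hat r)|-\rho\,\big|\le s\big\}\le Ch^{d-1}s\qquad(0<s\le Ch^2).
\end{equation}

Let $\nu_N$ put mass $1/N$ on each donor, so that $\mathbb E\nu_N=\nu$. Partition $\R^n$ into cubes $Q$ of side $h$.

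\begin{proposition}[sampling]\label{prop:sampling}
With high probability, for all $x\in A$ and all $\rho$ with $\rho/h$ in a fixed compact subset of $(0,\infty)$,
\[
\sum_Q\sup_Y|(\nu_N-\nu)(Q\cap Y\cap\cT)|\le Ch^{d+2},
\]
where $Y$ ranges over half-spaces. Moreover, the selected donors are exactly those in such a set $\cT$.
\end{proposition}

\begin{proof}
For the proof only, divide the sample into blocks of size $m\asymp Nh^3$. Fix a block, and let $\nu'$ put mass $1/m$ on each of its donors. Let $\tilde f$ be obtained from $\hat f$ by replacing the kernel terms of this block with their expectations. Then $\tilde f$ is independent of the block. By \eqref{eq:kde}, $\|\tilde f-\hat f\|_j\le Ch^{5-j}$ for $j\le3$. So $\tilde f-f$ obeys \eqref{eq:norms}, and $|\tilde\pi-\hat\pi|\le Ch^3$. On $\supp\chi$ we get
\[
\tilde\pi^{-1}(E^-)\subset\cT\subset\tilde\pi^{-1}(E^+),
\]
where $E^\pm$ is $E$ with radius $\rho\pm Ch^3$.

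Condition on the other blocks. The sets $Q\cap Y\cap\tilde\pi^{-1}(E')$, with $E'$ an arbitrary ellipsoid, form a class whose VC dimension is bounded in terms of $n$. The relative deviation inequality of Vapnik and Chervonenkis \cite[Thm 5.1]{BBL}, applied to the points with their donor marks, says that with high probability every set $G$ of the class satisfies
\[
|(\nu'-\nu)(G)|\le C\sqrt{\nu(G)\log N/m}+C\log N/m .
\]
Here $\nu(G)\le Ch^n$ and $\log N/m\asymp h^{n+4}$. Therefore
\[
|(\nu'-\nu)(Q\cap Y\cap\cT)|\le Ch^{n+2}+\nu\big(Q\cap\tilde\pi^{-1}(E^+\setminus E^-)\big).
\]
Only $O(h^{-c})$ cubes meet $\cT$, by Proposition~\ref{prop:regular}(b). Sum over them, use \eqref{eq:shell}, and average over the blocks. This proves the bound.

In particular $\nu_N(\cT)\asymp\rho^d$. The number of donors in $\cT$ is thus below $k$ when $\rho/h$ is a small constant, and above $k$ when it is a large one. This proves the last claim.
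\end{proof}

\subsection{Statistical properties}

We begin in the setting of \cite{ZG}, with fixed $k$ and no cutoff.

\begin{theorem}[consistency]\label{thm:consistency}
Suppose that $f$ is $C^3$ on $\Omega$, $\mu(\cB)=1$, $h\to0$, and $Nh^{n+6}/\log N\to\infty$. Fix $k$. Let $\tilde x_{(1)},\dots,\tilde x_{(k)}$ be the points that plain NBB, with $\chi\equiv1$, constructs at the anchor $x_1$ from its $k$ nearest neighbors other than itself. Then $\hat r_1\to\pi(x_1)$ in probability, and for every bounded continuous $\psi$,
\[
\mathbb E\big[\psi(\tilde x_{(1)},\dots,\tilde x_{(k)})\mid x_1\big]\longrightarrow\int\psi\,d\mu_{\pi(x_1)}^{\otimes k}\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
Take $f_0=f$. For any compact $S\subset\cB$, \eqref{eq:kde} gives $\|\hat f-f\|_3=o(1)$ with high probability. The first claim follows from Proposition~\ref{prop:projection}(b).

\emph{A Poisson limit.} First run the algorithm with a cutoff $\chi$, and condition on $x_1=x$ with $\chi(x)>0$. Let $r=\pi(x)$, and let $P$ be the orthogonal projection onto $T_r\cR$. Let $V$ be the set of interior points of $S$ that $\pi$ maps into a small fixed open neighborhood of $r$. We claim that the points
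\[
\big(N^{1/d}P(\hat r_l-\hat r_1),\,x_l\big),\qquad l\ge2\text{ a donor},\ x_l\in V,
\]
converge in law to a Poisson process with intensity $dz\otimes\nu_r$. By the method of moments, it suffices to show that for each $m$ their $m$th factorial moment measure converges vaguely to $(dz\otimes\nu_r)^{\otimes m}$.

Let $\hat f_y$ be the estimate when $(x_2,\dots,x_{m+1})=y$, and put $Z_j(y)=P(\hat\pi_y(y_j)-\hat\pi_y(x))$. The factorial moment of a continuous compactly supported function $g$ is
\[
(1+o(1))\,N^m\,\mathbb E\int g\big((N^{1/d}Z_j(y),y_j)_{j\le m}\big)\,\nu^{\otimes m}(dy).
\]
Outside an event of probability $o(N^{-m})$ for the remaining points, we have $\sup_y\|\hat f_y-f\|_3=o(1)$ and $\|\hat f_y-\hat f_{y'}\|_2\le C|y-y'|/(Nh^{n+3})$. By Proposition~\ref{prop:projection}(b) and (c), $Z_j(y)-P(\pi(y_j)-r)$ then has supremum and local Lipschitz constant $o(1)$.

By a partition of unity, assume that each $y_j$ ranges over one chart $(a_j,b_j)$ with $a_j=P(\pi(y_j)-r)$. For fixed $b$, the map $a\mapsto Z$ is the identity plus a map with supremum and Lipschitz constant $o(1)$. Change variables from $a$ to $z=N^{1/d}Z$. The Jacobian cancels $N^m$ up to a factor $1+o(1)$, and $a=o(1)$ on the support of $g$. The density of $\nu$ in the chart is continuous, and its slice at $a_j=0$ is $\nu_r$. The claim follows.

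Within distance $o(1)$ of $r$, the ridge $\hat\cR$ is a graph over $T_r\cR$ with slope $o(1)$. There $|\hat r_l-\hat r_1|=(1+o(1))|P(\hat r_l-\hat r_1)|$. Donors outside $V$ project at a distance from $\hat r_1$ that is bounded below. Hence the $k+1$ smallest donor distances are $O_P(N^{-1/d})$, and are distinct with probability tending to one. The $k$ nearest donors, and so the constructed points, converge in law to independent draws from $\nu_r/\nu_r(\R^n)$.

\emph{Removing the cutoff.} We use the cone argument of Stone \cite{Stone}. For a donor $i$, let $\rho_i$ be the distance from $\hat r_i$ to its $k$th nearest other donor. Say that a nondonor $l$ \emph{spoils} $i$ if exactly $k$ other donors project within $\rho_i$ of $\hat r_i$, and $|\hat r_l-\hat r_i|\le\rho_i$. Cover $\R^n$ by $C_n$ cones with apex $\hat r_l$ and angular diameter at most $60^\circ$. Among the donors that $l$ spoils in one cone, let $i$ be farthest from the apex. The others project within $|\hat r_i-\hat r_l|\le\rho_i$ of $\hat r_i$, so there are at most $k$ of them. By exchangeability, index $1$ is spoiled with probability at most $C_n(k+1)\int(1-\chi)\,d\mu$.

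The outputs with and without the cutoff therefore differ with probability at most $C\int(1-\chi)\,d\mu+o(1)$, where $C$ depends only on $n$ and $k$. Let $\chi$ increase to the indicator of $\cB$. This bound tends to zero, and by \eqref{eq:coarea} the conditional measures converge in total variation for almost every $r$.
\end{proof}

The same proof applies if the flows are defined by $p$ and $\hat p$ in place of their logarithms. We now let $k$ grow.

\begin{theorem}[rate]\label{thm:rate}
Under Assumption~\ref{ass:model} and \eqref{eq:tuning}, for all $d,c\ge1$, plain NBB satisfies, with high probability uniformly over $p\in\cP$,
\[
\cL(\hat\mu,p)\le C(\log N/N)^{1/(n+7)} .
\]
\end{theorem}

\begin{proof}
Work on the events of Propositions~\ref{prop:fibers} and~\ref{prop:sampling}. Fix $x\in A$, and let $\cT$ be the selected set. A superscript on a measure denotes its normalized restriction to a set. Each constructed point is within $Ch$ of its donor. Moving all mass to the centers of the cubes, and using Proposition~\ref{prop:sampling}, we get $W_1(\hat\mu_x,\nu^\cT)\le Ch$.

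We replace $\cT$ by a union of true fibers. Since $D\pi(r)$ is the identity on $T_r\cR$, the map $\pi$ is bi-Lipschitz on the graph that describes $\hat\cR$ near $r$. Its image contains all points of $\cR$ within $h^{1/3}/C$ of $r$. Put
\[
G=\pi(\hat\cR\cap E),\qquad\cT'=\supp\chi\cap\pi^{-1}(G).
\]
For $x'\in\cT\cup\cT'$, let $w$ be the point of the graph with $\pi(w)=\pi(x')$. By \eqref{eq:fiber}, $|w-\hat\pi(x')|\le Ch^2$. If $x'\in\cT\triangle\cT'$, exactly one of $w$ and $\hat\pi(x')$ lies in $E$. So \eqref{eq:shell} gives $\nu(\cT\triangle\cT')\le Ch^{d+1}$, and $W_1(\nu^\cT,\nu^{\cT'})\le Ch$.

By \eqref{eq:coarea}, $\nu^{\cT'}$ is a mixture of measures $\mu_{r'}$ with $|r'-r|\le Ch$. Proposition~\ref{prop:regular}(c) gives $W_1(\nu^{\cT'},\mu_r)\le Ch$.
\end{proof}

In codimension one the error can be reduced to $h^2$, although our bound for the estimated ridge is only $h^{3/2}$. The two changes in refined NBB keep the error in the ridge position out of the result.

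\begin{theorem}[codimension one]\label{thm:one}
Under Assumption~\ref{ass:model} and \eqref{eq:tuning}, for $c=1$ and all $d\ge1$, refined NBB satisfies, with high probability uniformly over $p\in\cP$,
\[
\cL(\hat\mu,p)\le C(\log N/N)^{2/(n+7)} .
\]
\end{theorem}

\begin{proof}
We keep the events and notation of the previous proof.

\emph{Coordinates.} For small $u\in e(r)^\perp\cong\R^d$, let $\Gamma(u,t)$ be the integral curve of $e$ from $r+u$, with $e$ oriented continuously. Let $\Gamma(0,[t_-,t_+])$ be the smallest arc of $\cF_r$ that contains $\cF_r\cap S$. Its endpoints lie on $\partial S$. It consists of two trajectories that reach $r$ from opposite sides, so it is embedded. Thus $\Gamma$ is a $C^2$ diffeomorphism on a box $\{|u|<\eta\}\times[t_-,t_+]$.

The width $\eta$ and the $C^2$ bounds on $\Gamma^{\pm1}$ can be taken uniform. Indeed, the functions $f$ are bounded in $C^4$ and precompact in $C^3$, the map $\Gamma$ depends continuously in $C^1$ on $(f,r)$, and a limit of these arcs again consists of two such trajectories.

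By Proposition~\ref{prop:regular}(b), $\cT$ lies in the part $|u|\le Ch$ of the box. Consider any point of this part within $Ch$ of $\supp\chi$. By Proposition~\ref{prop:projection}(b), its estimated trajectory stays in the box and ends within $Ch$ of $r$.

\emph{The density.} In these coordinates $\nu$ has density
\[
q(u,t)=(\chi p)(\Gamma(u,t))\,|e(r+u)\cdot e(r)|\,\exp\Lambda(u,t),
\]
with $\Lambda$ as in \eqref{eq:density}. It vanishes near $t_\pm$, and we extend it by zero in $t$. The functions $H$ and $R$ are $C^2$ in $(u,t)$, so $\partial_t\Lambda$ is $C^1$. Integration by parts gives
\[
\partial_u\Lambda=\big[\tr(R\,\partial_uH)\big]_0^t+\int_0^t\tr(\partial_uR\,\partial_tH-\partial_tR\,\partial_uH)\,dt',
\]
which is also $C^1$. Hence $q$ is bounded in $C^2$.

\emph{A label for estimated fibers.} Regard $u$ as a function on the box, and put $\Psi=Du\,R$. From $Du\,e=0$ we get $\partial_t\Psi=-Du\,De\,R+Du\,DR[e]$. So both $\Psi$ and $\partial_t\Psi$ are bounded in $C^1$. Define
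\[
\Delta(u,t)=\Psi\nabla\delta-\int_0^t(\partial_t\Psi)\nabla\delta\,dt',\qquad\ell=u-\Delta .
\]
By \eqref{eq:norms}, $|\Delta|\le Ch^2$ and $|D\Delta|\le Ch^{3/2}$. Also $\partial_t\Delta=\Psi\nabla^2\delta\,e$ and $\hat e=e+R\nabla^2\delta\,e+O(h^3)$. It follows that
\[
D\ell\,\hat e=Du\,\hat e-\partial_t\Delta-D\Delta\,(\hat e-e)=O(h^3).
\]
Along the estimated trajectories considered above, we obtain
\begin{equation}\label{eq:label}
\ell(\hat\pi(x'))=\ell(x')+O(h^3).
\end{equation}
Since $u(x)=0$, this gives $\ell(\hat r)=O(h^2)$.

Near $r$ we have $D\ell=U(r)+o(1)$, so $\ell$ is a bi-Lipschitz chart of $\hat\cR$ there. Now put
\[
G=\ell(\hat\cR\cap E),\qquad\cT'=\supp\chi\cap\ell^{-1}(G).
\]
The argument of Theorem~\ref{thm:rate}, with \eqref{eq:label} in place of \eqref{eq:fiber}, gives $\nu(\cT\triangle\cT')\le Ch^{d+2}$.

For $w\in\hat\cR$ within $Ch$ of $r$, Taylor's formula gives $\ell(w)=\hat U(\hat r)(w-\hat r)+O(h^2)$. Transversality gives $|\hat L(\hat r)(w-\hat r)|\le C|\hat U(\hat r)(w-\hat r)|$. By the choice of $M$, therefore, $|M(w-\hat r)|=|\ell(w)|+O(h^2)$. So $G$ lies between the balls of radii $\rho\pm Ch^2$ about the origin. Writing $|G|$ for its volume,
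\begin{equation}\label{eq:centered}
\Big|\int_Gz\,dz\Big|\le Ch^2|G| .
\end{equation}

\emph{The constructed points.} Let $x_l=\Gamma(u,t)$ be selected. By Proposition~\ref{prop:regular}(b), $\tilde x_l$ exists and $|\tilde x_l-x_l|\le Ch$. By \eqref{eq:label}, $u(\tilde x_l)=O(h^2)$. As a closest point, it satisfies $(x_l-\tilde x_l)\cdot\hat e(\tilde x_l)=0$. Expanding this equation about $\Gamma(0,t)$ gives
\begin{equation}\label{eq:tau}
\tilde x_l=\Gamma(0,\tau)+O(h^2),\qquad\tau=t+\omega(t)u,\qquad\omega(t)=\partial_t\Gamma(0,t)\T\partial_u\Gamma(0,t).
\end{equation}
On each cube $Q$ that meets $\cT$, the function $\tau$ is within $Ch^2$ of an affine function on $\R^n$. The sublevel sets of that affine function cut $Q$ in half-spaces. On the line, $W_1$ is the $L^1$ distance between distribution functions. So by Proposition~\ref{prop:sampling}, the laws of $\tau$ under $\nu_N^\cT$ and $\nu^\cT$ are within $Ch^2$ in $W_1$. The same is true of its laws under $\nu^\cT$ and $\nu^{\cT'}$.

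\emph{The law of $\tau$ under $\nu^{\cT'}$.} Change variables from $(u,t)$ to $(z,t)$, where $z=\ell=u+O(h^2)$. By \eqref{eq:norms}, the Jacobian is $1+\dv_u\Delta+O(h^3)=1+\Theta(z,t)+O(h^2)$, where
\[
\Theta=\tr(\Psi\,\nabla^2\delta\,\partial_u\Gamma)-\int_0^t\tr(\partial_t\Psi\,\nabla^2\delta\,\partial_u\Gamma)\,dt' .
\]
Let $a\in[t_-,t_+]$. For fixed $z$, the conditions $\tau\le a$ and $t\le a-\omega(a)z$ differ on a set of length $O(h^2)$. Thus
\[
\nu(\cT'\cap\{\tau\le a\})=\int_G\int_{t\le a-\omega(a)z}q(z,t)\,(1+\Theta(z,t))\,dt\,dz+O(h^2|G|).
\]
By integration by parts, \eqref{eq:arc} remains true with a bounded Lipschitz weight. So the term with $\Theta$ contributes $O(h^2)$ for each $z$. The rest of the inner integral is bounded in $C^2$ as a function of $z$, and \eqref{eq:centered} controls its linear term. Uniformly in $a$,
\[
\nu(\cT'\cap\{\tau\le a\})=|G|\Big(\int_{t\le a}q(0,t)\,dt+O(h^2)\Big).
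\]
After normalization, $\Gamma(0,\cdot)$ maps $q(0,t)\,dt$ to $\mu_r$. With \eqref{eq:tau}, this gives $W_1(\hat\mu_x,\mu_r)\le Ch^2$.
\end{proof}

\section{Lower bounds}

In this section the infimum is over all estimators, which may know $p_0$, $\chi$, $A$, and $\varepsilon$. We use the bounds of Le Cam and Fano \cite[Thms 2.2 and 2.5]{Tsybakov}. Suppose that $m+1$ hypotheses have targets at pairwise distance at least $2s$. Suppose also that the Kullback--Leibler divergence of each sample law from the first is at most $1/2$ if $m=1$, or at most $(\log m)/10$ if $m$ is large. Then every estimator has error at least $s$ with probability at least $1/4$ under one of the hypotheses. For a density proportional to $p_0e^\delta$ with $|\delta|\le1$, the divergence is at most $CN\int\delta^2p_0$.

Fix $\varphi\in C_c^\infty(\R^d)$, supported in $|w|\le3$, with $\varphi(w)=|w|^2/2$ for $|w|\le2$.

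\subsection{Codimension one: pinching a fiber}

\begin{theorem}[optimal rate]\label{thm:lower1}
Let $c=1$. For every model satisfying Assumption~\ref{ass:model}, there is $C$ such that for large $N$,
\[
\inf_{\hat\mu}\sup_{p\in\cP}\mathbb P_p\Big(\cL(\hat\mu,p)\ge C^{-1}(\log N/N)^{2/(n+7)}\Big)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
Let $h=(\log N/N)^{1/(n+7)}$. Take orthonormal coordinates $(z,y)\in\R^d\times\R$ centered at an interior point of $A$, with the $y$-axis along $e_0$. In a small box, the fibers of $p_0$ are graphs $z=g_a(y)$ with $g_a(0)=a$. They are bounded in $C^3$, and $|g_a-g_{a'}|\ge|a-a'|/2$. By Proposition~\ref{prop:projection}(c), fibers of $C^3$-nearby densities also meet the box in single graphs. Let $g_a^h$ be $g_a$ smoothed by an even mollifier at scale $h$. It is bounded in $C^3$, its fourth derivative is $O(1/h)$, and $|g_a^h-g_a|\le Ch^2$.

Let $\beta:\R\to[0,1]$ be smooth, supported in $(0,\eta)$, and equal to one on the middle third of that interval. We choose $\eta$ small, and then $\theta$ small. For $a$ in a grid of spacing $20h$ in a small fixed ball, set
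\[
\delta_a=\theta h^4\varphi\big((z-g_a^h(y))/h\big)\beta(y),\qquad p_a\propto p_0e^{\delta_a}.
\]
Then $\|\delta_a\|_j\le C_\eta\theta h^{4-j}$ for $j\le4$, so $p_a\in\cP$. There are $m\asymp h^{-d}$ alternatives. Each has divergence at most $C\theta^2Nh^{8+d}=C\theta^2\log N\le(\log m)/10$.

It remains to separate the targets. Put $P=(I,-g_a'(y))$, so that $Pe_0=0$ on the graph of $g_a$. Within distance $h^2$ of this graph,
\[
\nabla^2\delta_a=\theta h^2\beta P\T P+O(h^3),\qquad\text{and hence}\qquad e_a=e_0+O(h^3).
\]
By Gronwall's inequality, the fibers of $p_a$ and $p_0$ through $(a,0)$, parametrized by length from that point, stay within $O(h^3)$ of each other in the box. The Hessians along them differ by $Z(t)=\theta h^2\beta P\T P+O(h^3)$, with $Z(0)=0$ and $\dot Z=O(h)$. The integrands in \eqref{eq:density} therefore differ by $\tr(R_0\dot Z)+O(|Z|)$. Integrating by parts,
\[
\Lambda_a(t)-\Lambda_0(t)=\tr(R_0Z(t))+O\Big(\int|Z|\Big)
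=\theta h^2\big(\beta\tr(PR_0P\T)+O(\eta)\big)+O(h^3).
\]
The constant in $O(\eta)$ does not depend on $\eta$, and $\tr(PR_0P\T)\le-1/C$.

Take fixed nonnegative Lipschitz functions $\psi_1,\psi_2$ supported in the box, the first where $\beta=1$ and the second where $y<0$. Choose them so that their integrals against the conditional measures at the anchors $(a,0)$ are bounded below. By \eqref{eq:density} and the last display, the ratio of the two integrals at $(a,0)$ changes by at least $h^2/C$ when $p_0$ is replaced by $p_a$. It does not change when $p_0$ is replaced by $p_{a'}$ with $a'\ne a$, because $\delta_{a'}$ vanishes near the graph of $g_a$. The ratio is Lipschitz in $W_1$ on these measures. So all targets are at pairwise distance at least $h^2/C$, and Fano's bound applies.
\end{proof}

\subsection{Higher codimension: a curved bottleneck}

\begin{theorem}[optimal exponent]\label{thm:lower2}
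Let $d\ge1$, $c\ge2$, and $0<\eta<1/4$. There are a smooth density $p_0$, a cutoff $\chi$, and a set $A$ as in Assumption~\ref{ass:model} with the following property. For every admissible $\varepsilon$, there is $C$ such that for large $N$,
\[
\inf_{\hat\mu}\sup_{p\in\cP}\mathbb P_p\Big(\cL(\hat\mu,p)\ge C^{-1}N^{-(1+2\eta)/(n+7)}\Big)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
\emph{The base density.} Write $x=(u,y)\in\R^d\times\R^c$. Let $(\varrho,\vartheta)$ be polar coordinates for $(y_1,y_2)$, and put $z=(\varrho-1,y_3,\dots,y_c)\in\R^{c-1}$. With $\kappa=16/\eta$, set
\[
F(y)=-\tfrac12(\kappa|z|^2+\vartheta^2).
\]
Its maximum is at $y_*=(1,0,\dots,0)$. Choose $a_0\le1/2$ so that $\nabla^2F$ is negative definite for $|z|,|\vartheta|\le a_0$. Let $p_0$ be a smooth density proportional to $e^{F(y)}$ on the box $|u|<2$, $|z|<a_0$, $|\vartheta|<a_0$. There $v_0=(0,\nabla F)$, that is,
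\[
\dot u=0,\qquad\dot z=-\kappa z,\qquad\dot\vartheta=-\vartheta/\varrho^2 .
\]
So the box lies in the basin, and $\pi_0(u,y)=(u,y_*)$.

Take a cutoff $\chi_1(u)\chi_2(y)$ supported in the box, with $\chi_1=1$ for $|u|\le1$, $\chi_2(y_*)>0$, and $\chi_2$ even in $\vartheta$. Let $A$ be a small closed ball about $(0,y_*)$. Under every conditional measure of $p_0$, the variable $y$ has the same law $\bar\mu$, and $\vartheta$ has mean zero.

On $z=0$, in the polar frame $(e_\varrho,e_\vartheta)$, we compute
\begin{equation}\label{eq:newton}
\nabla F=\begin{pmatrix}0\\-\vartheta\end{pmatrix},\qquad
\nabla^2F=\begin{pmatrix}-\kappa&\vartheta\\\vartheta&-1\end{pmatrix},\qquad
(\nabla^2F)^{-1}\nabla F=\frac{1}{\kappa-\vartheta^2}\begin{pmatrix}\vartheta^2\\\kappa\vartheta\end{pmatrix}.
\end{equation}
The other coordinates decouple. The radial component of the last vector is what the perturbation will use.

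\emph{The alternative.} Let $h=N^{-1/(n+7)}$ and $b=h^\eta$. Take $\psi\in C_c^\infty(\R^{c-1})$ with $\psi(w)=w_1$ for $|w|\le1$, and a nonzero smooth $\beta\ge0$ supported in $(1,2)$. Set
\[
\delta=\theta h^4\varphi(u/h)\,\psi(z/h)\,\beta(\vartheta/b),\qquad\tilde p\propto p_0e^\delta .
\]
Then $\|\delta\|_j\le C\theta h^{4-j}$ for $j\le4$, and the divergence is at most $C\theta^2Nh^{n+7}=C\theta^2$. For small $\theta$ this is at most $1/2$, and $\tilde p\in\cP$.

\emph{The displacement of fibers.} On $\supp\chi$ we have $|\tilde\pi-\pi_0|\le Ch^2$, while $\delta$ vanishes for $\vartheta<b$. So $\tilde\pi$ takes values in $\cR_0$, and we write $\tilde\pi(u,y)=(\tilde u,y_*)$. The top $d$ eigenvalues of $H_0$ are zero. First-order perturbation of the spectral projection thus shows that the $u$-component of $B[g,Z]$ is $Z_{uy}(\nabla^2F)^{-1}\nabla F$, where $Z_{uy}$ is the off-diagonal block.

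On the support of $\delta$, \eqref{eq:newton} holds up to $O(h)$. There,
\[
h\,\nabla_y\big[\psi(z/h)\beta(\vartheta/b)\big]\cdot(\nabla^2F)^{-1}\nabla F
=\frac{\vartheta^2}{\kappa-\vartheta^2}\,\beta(\vartheta/b)\,\partial_1\psi(z/h)+O(h).
\]
A trajectory spends time $O(1)$ in $b\le\vartheta\le2b$. For $|u|\le2h$, Proposition~\ref{prop:linear} therefore gives
\begin{equation}\label{eq:dilate}
\tilde u=(1+\theta h\,m(y))\,u+O(h^3),\qquad
m(y)=\int_0^\infty\frac{\vartheta_t^2}{\kappa-\vartheta_t^2}\,\beta(\vartheta_t/b)\,\partial_1\psi(z_t/h)\,dt .
\end{equation}
We have $|m|\le Cb^2$ everywhere, and $m=0$ for $\vartheta\le b$. A trajectory that starts with $\vartheta\ge\sqrt b$ needs time at least $\frac14\log(1/(2\sqrt b))$ to reach $\vartheta=2b$. From then on $|z_t|\le(2\sqrt b)^{\kappa/4}=O(h^2)$, so $\partial_1\psi(z_t/h)=1$. Hence $m\ge b^2/C$ for $\vartheta\ge\sqrt b$, and
\[
\int\vartheta\,m\,d\bar\mu\ge b^2/C-Cb^3 .
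\]

\emph{The conditional measures.} Consider the set $\{|\tilde u|\le h\}$ in $\supp\chi$. By \eqref{eq:dilate}, its section at $y$ lies between the balls of radii $h(1-\theta h\,m(y)\pm Ch^2)$. The volume of the section is thus proportional to $1-d\theta h\,m(y)+O(h^2)$. Also $\tilde p/p_0=1+O(h^4)$. Under the normalized restriction of $\chi\tilde p$ to this set, the mean of $\vartheta$ is
\[
-d\theta h\int\vartheta\,m\,d\bar\mu+O(h^2)\le-h^{1+2\eta}/C .
\]
By \eqref{eq:coarea}, this is an average of the means of $\vartheta$ under $\tilde\mu_r$, over $r=(u,y_*)$ with $|u|\le h$. At least one of these means obeys the same bound. That point $r$ lies in $A$ and is fixed by both projections, and its mean under $p_0$ is zero. Since $\vartheta$ is Lipschitz on the box, the two targets are at distance at least $h^{1+2\eta}/C$. Le Cam's bound completes the proof.
\end{proof}

\section{Discussion}

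The theorems give orders for the two tuning parameters. The bandwidth $h\asymp(\log N/N)^{1/(n+7)}$ is slightly smaller than the usual choice $(\log N/N)^{1/(n+8)}$ for the ridge. The choice $k\asymp Nh^d$ makes the neighborhood on the ridge about one bandwidth wide. Both orders serve in every codimension.

The results have some limits. For $c\ge2$ we identify the worst-case exponent, but not the logarithmic factor or the local rate at each $p_0$. The examples in Theorem~\ref{thm:lower2} become more anisotropic as $\eta\to0$, and faster rates may hold near densities with nearly isotropic noise. The rate theorems concern $C^4$ densities and need a cutoff inside the basin, since the eigengap may close at its boundary. Finally, as in \cite{ZG}, we analyze the continuous flow and not its discretization by mean shift steps.

\section{Conclusion}

Normal-bundle bootstrap learns the conditional measures on the true fibers of a density ridge from a single sample. For $C^4$ densities, the optimal exponent is $1/(n+7)$ in codimension at least two, where the original construction attains it. It is $2/(n+7)$ in codimension one, where a refined construction attains the exact minimax rate.

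\end{document}
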